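\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}

\title{The largest simplex in a high dimensional Brownian convex hull and maxima of Gaussian determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

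\begin{abstract}
We show that the largest simplex in the convex hull of Brownian motion in $\R^n$, run for unit time, has volume
\[
(n^n n!)^{-1/2}\exp\left(\left(\tfrac14+o(1)\right)\sqrt n\log n\right),
\]
where $o(1)$ tends to zero in probability as $n\to\infty$. The mean time needed to contain a simplex of unit volume is $n\sqrt[n]{n!}\,\big(1-(\frac12+o(1))n^{-1/2}\log n\big)$. Thus a stopping time construction of Panzo and Socher is optimal to first order among all inscribed simplices, and the second term measures the advantage of seeing the whole path. The proof rests on a general comparison theorem. For a family of at most $e^{k^2}$ subspaces of dimension $n$, with $\log n\leq k\leq n$ and arbitrary weights, the expected maximum of the log-determinants of a Gaussian map on these subspaces is within $O(k)$ of that of an explicit log-correlated Gaussian field. We also find the orders of the expected inradius and its inverse process, which Panzo and Socher left open.
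\end{abstract}

\noindent\textbf{Keywords:} Brownian motion, convex hull, largest simplex, random determinant, log-correlated field, inradius.

\smallskip
\noindent\textbf{AMS MSC 2020:} Primary 60D05, 60J65; Secondary 60B20, 60G70, 52A23.

\section{Introduction}

Let $\W=\{\W_t:t\geq0\}$ be a standard Brownian motion in $\R^n$ with $\W_0=\boldsymbol 0$, and write
\[
\cH_t:=\conv\{\W_s:0\leq s\leq t\}
\]
for the convex hull of its path at time $t$. We measure this body by what fits inside it. Let $M_t$ be the largest volume of a simplex contained in $\cH_t$, let $r_t$ be the largest radius of a ball contained in $\cH_t$ (the \emph{inradius}), and let $V_t$ be the volume of $\cH_t$. Each of these has an \emph{inverse process}
\[
\Theta^X_y:=\inf\{t\geq0:X_t>y\},\qquad X\in\{M,r,V\}.
\]
The volume of a simplex is convex in each vertex, so $M_t$ is attained with all vertices on the path. It is therefore a maximum of strongly correlated Gaussian determinants, indexed by $n+1$ times.

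Much of what is known about $\cH_1$ in high dimensions comes from exact formulas. Eldan \cite{Eldan} proved that
\begin{equation}\label{eq:Eldan}
\E[V_1]=\frac{(\pi/2)^{n/2}}{\Gamma(1+n/2)^2},
\end{equation}
and that the number of sampled points needed to capture most of the volume is of order $n^3$. Another derivation of \eqref{eq:Eldan} is in \cite{KZ}. Recently, Kabluchko \cite{Kabluchko} showed that the hull takes an exponentially long time to absorb a given point at distance one from the origin. Functionals defined by an optimization are less well understood. Their study by two-sided bounds was taken up in the plane in \cite{CPS,KPS}, and in all dimensions by Panzo and Socher \cite{PS}. The central result of \cite{PS} is $\E[\Theta_1^V]\leq n\sqrt[n]{n!}$. It is proved by choosing the vertices of a simplex of unit volume at successive stopping times, so what it really shows is
\begin{equation}\label{eq:PS}
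\E\left[\Theta_1^M\right]\leq n\sqrt[n]{n!}.
\end{equation}
The lower bound in \cite{PS} is asymptotically smaller by a factor of $2\pi e$. This raises the question of how much better one can do by choosing the simplex with full knowledge of the path.

We answer that question by finding the first two terms in the asymptotics of $\E[\Theta_1^M]$. We also determine how evenly spaced the optimal vertices are, and how finely the path must be sampled for the second term to appear. In addition, we obtain bounds of matching order for the inradius and its inverse process, the cases left open in \cite{PS}.

The main tool is a comparison theorem for maxima of Gaussian determinants that makes no reference to Brownian motion. A single log-determinant is asymptotically normal; see \cite{NV} and its references. For a fixed number of overlapping submatrices, Gaussian limits of spectral statistics with logarithmic covariance kernels were found by Borodin \cite{Borodin} and by Dumitriu and Paquette \cite{DP}. Maxima of log-determinants over one or two real parameters have been computed through their branching structure, for example in \cite{ABB,Lambert}. In our problem the number of parameters grows with $n$. The maximum is then reached at deviations of order $\sqrt n\log n$, while the standard deviation of each log-determinant is only of order $\sqrt{\log n}$. The comparison theorem shows that the Gaussian description remains accurate this far out.

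\section{Main results}

Our first two theorems describe the largest simplex and its inverse process. Put
\[
v_n:=\frac{1}{\sqrt{n^n\,n!}}.
\]
This is the root mean square volume of the simplex with vertices $\W_{i/n}$, $0\leq i\leq n$, and it satisfies $v_n^{-2/n}=n\sqrt[n]{n!}$. Theorems \ref{thm:simplex}--\ref{thm:walk} are proved in Section \ref{sec:simplex}.

\begin{theorem}\label{thm:simplex}
As $n\to\infty$,
\[
\E\left[\log\frac{M_1}{v_n}\right]=\frac14\sqrt n\log n+O\big(\sqrt{n\log n}\big)
\quad\text{and}\quad\Var(\log M_1)=O(n).
\]
In particular, $\log(M_1/v_n)/(\sqrt n\log n)\to1/4$ in probability.
\end{theorem}

\begin{theorem}\label{thm:inverse}
As $n\to\infty$,
\[
\E\left[\Theta_1^M\right]=n\sqrt[n]{n!}\left(1-\frac{\log n}{2\sqrt n}+O\bigg(\sqrt{\frac{\log n}{n}}\bigg)\right).
\]
On the other hand, for every $n\geq1$, if $T_0\leq\dots\leq T_n$ are finite stopping times such that $\conv\{\W_{T_0},\dots,\W_{T_n}\}$ has volume at least $1$ almost surely, then $\E[T_n]\geq n\sqrt[n]{n!}$.
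\end{theorem}

\begin{remark}
The construction behind \eqref{eq:PS} is thus exactly optimal among stopping rules. Moreover, no argument based on a single inscribed simplex can improve the bound $\E[\Theta_1^V]\leq(1+o(1))n^2/e$ of \cite{PS}.
\end{remark}

The next two theorems locate the time scales responsible for the second term. One concerns the gaps between the optimal times. The other concerns Gaussian random walks, for which there are transitions at $n^{5/4}$ and $n^{3/2}$ steps.

\begin{theorem}\label{thm:vertices}
Fix $\varepsilon>0$. With probability tending to $1$ as $n\to\infty$, all times $0\leq s_0<\dots<s_n\leq1$ for which $\conv\{\W_{s_0},\dots,\W_{s_n}\}$ has volume $M_1$ satisfy
\[
n^{-1/4-\varepsilon}\leq\frac1n\sum_{i=1}^n\big|n(s_i-s_{i-1})-1\big|\leq n^{-1/4+\varepsilon}.
\]
\end{theorem}

\begin{theorem}\label{thm:walk}
For $q\in\mathbb N$, let $M^{(q)}$ be the largest volume of a simplex in $\conv\{\W_{j/(nq)}:0\leq j\leq nq\}$. If $n\to\infty$ and $\log q/\log n\to s\in[0,\infty]$, then, in probability,
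\[
\frac{\log(M^{(q)}/v_n)}{\sqrt n\log n}\longrightarrow
\begin{cases}
0,&s\leq1/4,\\
\frac12\sqrt{s-1/4},&1/4\leq s\leq1/2,\\
1/4,&s\geq1/2.
\end{cases}
\]
\end{theorem}

We now state the comparison theorem, which is proved in Section \ref{sec:determinants}. Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in a Euclidean space $H$ of any finite dimension, and define $G:H\to\R^n$ by $Gx=(\langle g_i,x\rangle)_{i\leq n}$. For $n$-dimensional subspaces $E,F\subset H$ with orthogonal projections $P_E,P_F$, set
\[
X_F:=\log\frac{|\det(G|_F)|}{\sqrt{n!}},\qquad \rho(E,F):=\frac1n\tr(P_EP_F)\in[0,1].
\]
The determinant is taken in orthonormal bases.

\begin{theorem}\label{thm:comparison}
There is an absolute constant $C$ with the following property. Let $n\geq2$, let $k$ be an integer with $\log n\leq k\leq n$, and let $\cF$ be a nonempty family of at most $e^{k^2}$ subspaces of $H$ of dimension $n$. Let $(Y_F)_{F\in\cF}$ be the centered Gaussian vector with covariance
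\begin{equation}\label{eq:covariance}
\E[Y_EY_F]=-\frac12\log\left(1-\Big(1-\frac kn\Big)\rho(E,F)\right).
\end{equation}
Then for all real numbers $(a_F)_{F\in\cF}$,
\[
\left|\E\Big[\max_{F\in\cF}(a_F+X_F)\Big]-\E\Big[\max_{F\in\cF}(a_F+Y_F)\Big]\right|\leq Ck.
\]
\end{theorem}

\begin{remark}
Here is a heuristic for the constant $1/4$. Moving each of the times $i/n$ by about $\delta/n$ costs about $n\delta^2$ in log-volume, and it changes $\rho$ by about $\delta$. Each unit of $\log(1/\delta)$ supplies entropy $n$ and, by \eqref{eq:covariance}, variance $1/2$. It therefore yields a gain of $\sqrt n$. The cost exceeds this gain when $\delta\gg n^{-1/4}$, and the field is cut off at $\delta\approx k/n\approx n^{-1/2}$. There are $\frac14\log n$ units in between.
\end{remark}

Our last theorem treats the inradius. Its short proof is in Section \ref{sec:inradius}. We use it to pass from discrete to continuous time in Theorem \ref{thm:simplex}.

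\begin{theorem}\label{thm:inradius}
There is an absolute constant $C$ such that for every $n\geq1$,
\[
\frac{1}{26\sqrt n}\leq\E[r_1]\leq\sqrt{\frac en}
\qquad\text{and}\qquad
\frac ne\leq\E\left[\Theta_1^r\right]\leq Cn.
\]
Moreover, $\Pp\big(r_1\leq1/(16\sqrt N)\big)\leq e^{-N/128}$ for every integer $N\geq6n$.
\end{theorem}

\begin{remark}
The upper bound on $\E[r_1]$ by coordinate ranges in \cite[Remark 3.4]{KPS} is better in the plane, but it has order $1/\sqrt{\log n}$. General estimates for inradii of Gaussian images of symmetric convex bodies can be found in \cite{Mourtada}.
\end{remark}

\section{Preliminaries}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We use the following standard facts; see \cite{BLM}.
\begin{itemize}
\item (Sudakov--Fernique) If $Y,Z$ are centered Gaussian vectors and $\E[(Y_s-Y_t)^2]\leq\E[(Z_s-Z_t)^2]$ for all $s,t$, then $\E[\max Y]\leq\E[\max Z]$.
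\item An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\log\E[e^{\lambda(f-\E f)}]\leq\lambda^2L^2/2$ for all real $\lambda$.
\item The expected maximum of $N$ independent standard normal variables lies between $\sqrt{2\log N}-C$ and $\sqrt{2\log N}$.
\end{itemize}
For a centered Gaussian vector $(Y_t)_{t\in\cS}$, comparison with independent variables of variance $\sigma^2/2$ gives
\begin{equation}\label{eq:diam}
\E\Big[\max_{\cS}Y\Big]\leq\sigma\sqrt{\log|\cS|}\quad\text{if }\E[(Y_s-Y_t)^2]\leq\sigma^2\text{ for all }s,t.
\end{equation}
If $\cS=\cS_1\cup\dots\cup\cS_N$, then concentration gives
\begin{equation}\label{eq:union}
\E\Big[\max_{\cS}Y\Big]\leq\max_j\E\Big[\max_{\cS_j}Y\Big]+\sigma\sqrt{2\log N}\quad\text{if }\E[Y_t^2]\leq\sigma^2\text{ for all }t.
\end{equation}

For a standard Gaussian vector $g$ and a symmetric matrix $A$, diagonalization and Chernoff's bound give
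\begin{gather}
\log\E\big[e^{\langle Ag,g\rangle-\tr A}\big]\leq2\|A\|_{\HS}^2\quad\text{if }\|A\|_{\op}\leq1/4,\label{eq:mgf}\\
\Pp\big(|\langle Ag,g\rangle-\tr A|>2\|A\|_{\HS}\sqrt x+2\|A\|_{\op}\,x\big)\leq2e^{-x},\quad x>0.\label{eq:tail}
\end{gather}
We also need the counting bound
\begin{equation}\label{eq:lattice}
\big|\{z\in\mathbb Z^N:\|z\|_1\leq RN\}\big|\leq2^N\binom{\lfloor RN\rfloor+N}{N}\leq\big(2e(1+R)\big)^N.
\end{equation}

The processes $M_t$ and $r_t$ are continuous and nondecreasing. Hence $\{\Theta_1^X<t\}=\{X_t>1\}$ for $X\in\{M,r\}$. As in \cite[Proposition 1]{PS}, Brownian scaling then yields
\begin{equation}\label{eq:scaling}
\Theta_1^M\stackrel{d}{=}M_1^{-2/n},\qquad\Theta_1^r\stackrel{d}{=}r_1^{-2}.
\end{equation}

A determinant is linear in each row. So the following proposition applies to $M_1$ as a function of the $n$ coordinate paths, and also to the largest volume over any fixed nonempty set of increasing tuples of times.

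\begin{proposition}\label{prop:concentration}
Let $g_1,\dots,g_n$ be independent centered Gaussian vectors in a separable Banach space. Suppose that $N=N(g_1,\dots,g_n)$ is a continuous seminorm in each argument and that $\log N$ is integrable. Then
\[
\E\big[e^{\lambda(\log N-\E\log N)}\big]\leq e^{Cn\lambda^2}\quad\text{for }|\lambda|\leq c.
\]
In particular, $\Var(\log N)\leq Cn$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:concentration}]
We use the S-inequality of Lata{\l}a and Oleszkiewicz \cite{LO}. It states that if a closed symmetric convex set $K$ and a symmetric strip $S$ have the same centered Gaussian measure $\mu$, then $\mu(xK)\leq\mu(xS)$ for $0\leq x\leq1$ and $\mu(xK)\geq\mu(xS)$ for $x\geq1$. Thus both tails of the ratio of an almost surely positive seminorm to its median are bounded by those for the absolute value of a normal variable. Writing $\E_i$ for integration over $g_i$ alone, we get
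\[
\E_i\big[e^{|\log N-\E_i\log N|/2}\big]\leq C\quad\text{almost surely}.
\]
The martingale differences of $\log N$ are $d_i=\E[\log N-\E_i\log N\mid g_1,\dots,g_i]$. By Jensen's inequality, $\E_i[e^{|d_i|/2}]\leq C$. Since $\E_i[d_i]=0$, it follows that $\E_i[e^{\lambda d_i}]\leq e^{C\lambda^2}$ for $|\lambda|\leq1/4$. Iterating over $i$ finishes the proof.
\end{proof}

\section{Proofs of the main results}

\subsection{Largest simplex and its inverse process}\label{sec:simplex}

This section uses Theorems \ref{thm:comparison} and \ref{thm:inradius}, whose proofs do not depend on it. We first restrict the vertices to a grid of times and replace the determinants by the Gaussian field. Lemmas \ref{lem:upper} and \ref{lem:lower} estimate the resulting maximum, and Lemma \ref{lem:rounding} removes the grid. In all asymptotic statements we take $n$ to be large.

It is convenient to work with the Brownian motion $\B_s=\sqrt n\,\W_{s/n}$ on $[0,n]$. For a tuple $\bt=(t_0<\dots<t_n)$ in $[0,n]$, let $I_i=(t_{i-1},t_i]$ and $l_i=t_i-t_{i-1}$, and define
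\[
a(\bt):=\frac12\sum_{i=1}^n\log l_i\leq0,\qquad d(\bt):=\frac1n\sum_{i=1}^n|l_i-1|.
\]
Let $\cT_q$ be the set of such tuples with all entries in $q^{-1}\mathbb Z$.

Take $H\subset L^2[0,n]$ to be the space of functions that are constant between consecutive grid points. Then $Gf=\int f\,d\B$ is a map of the kind in Theorem \ref{thm:comparison}. We identify $\bt\in\cT_q$ with the subspace that has the orthonormal basis $l_i^{-1/2}\boldsymbol 1_{I_i}$, $1\leq i\leq n$. The simplex with vertices $\W_{t_i/n}$ has volume $v_n\exp(a(\bt)+X_{\bt})$, and
\begin{equation}\label{eq:overlap}
\rho(\bt,\bt')=\frac1n\sum_{i,j=1}^n\frac{|I_i\cap I_j'|^2}{l_i\,l_j'}.
\end{equation}
For $\cS\subset\cT_q$, write $L(\cS):=\max_{\bt\in\cS}(a(\bt)+X_{\bt})$, with $L(\emptyset)=-\infty$. Thus $L(\cT_q)=\log(M^{(q)}/v_n)$.

Fix $k=\lceil3\sqrt{n\log n}\rceil$, and note that $|\cT_q|\leq e^{k^2}$ when $q\leq n^7$. Theorem \ref{thm:comparison} and Proposition \ref{prop:concentration} give
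\begin{equation}\label{eq:transfer}
\E[L(\cS)]=\E\Big[\max_{\cS}(a+Y)\Big]+O(k),\qquad\Var L(\cS)\leq Cn.
\end{equation}
The first statement requires $1\leq|\cS|\leq e^{k^2}$, and the second holds for every nonempty $\cS$. By \eqref{eq:covariance},
\begin{equation}\label{eq:increments}
\E[Y_{\bt}^2]\leq\frac14\log n,\qquad
\E[(Y_{\bt}-Y_{\bt'})^2]=\log\Big(1+\Big(\frac nk-1\Big)\big(1-\rho(\bt,\bt')\big)\Big).
\end{equation}
Finally, put $\eta:=\max\{1/q,n^{-1/2}\}$ and $\delta_0:=n^{-1/4}\log n$, and let
\[
\cT_q^-:=\{\bt\in\cT_q:a(\bt)<-3\sqrt n\log n\},\qquad
\cT_q(\delta):=\{\bt\in\cT_q\setminus\cT_q^-:d(\bt)\leq\delta\}.
\]

\begin{lemma}\label{lem:upper}
Let $q\leq n^7$. Then $\cT_q=\cT_q^-\cup\cT_q(\delta_0)$ and $\E[L(\cT_q^-)]\leq Ck$. Moreover, for $n^{-1/2}\leq\delta\leq n^{-1/5}$,
\begin{equation}\label{eq:upper}
\E[L(\cT_q(\delta))]\leq\sqrt{(n+1)\log(C+C\delta/\eta)\log(1+\delta\sqrt n)}+Ck.
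\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Applying \eqref{eq:union} to singletons shows that $\E[\max_{\cT_q}Y]\leq3\sqrt n\log n$. Together with \eqref{eq:transfer}, this gives the bound for $\cT_q^-$.

Let $\varphi(l)=l-1-\log l\geq0$. Since $\sum l_i\leq n$, each $\bt\in\cT_q\setminus\cT_q^-$ satisfies
\begin{equation}\label{eq:energy}
\sum_{i=1}^n\varphi(l_i)\leq-2a(\bt)\leq6\sqrt n\log n.
\end{equation}
We have $|l-1|\leq C(\sqrt{\varphi(l)}+\varphi(l))$, so the Cauchy--Schwarz inequality gives $d(\bt)\leq Cn^{-1/4}\sqrt{\log n}\leq\delta_0$. This proves the decomposition of $\cT_q$.

Next, suppose that $\bt\notin\cT_q^-$ and $n^{-1/2}\leq h\leq n^{-1/5}$. We claim that
\begin{equation}\label{eq:close}
\max_i|t_i-t_i'|\leq h\quad\Longrightarrow\quad\E[(Y_{\bt}-Y_{\bt'})^2]\leq\log(1+h\sqrt n).
\end{equation}
Indeed, $|I_i\cap I_i'|\geq l_i-2h$ and $l_i'\leq l_i+2h$. Keeping only the diagonal terms of \eqref{eq:overlap}, we find
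\[
n\big(1-\rho(\bt,\bt')\big)\leq\sum_{i=1}^n\min\{1,6h/l_i\}.
\]
The terms with $l_i\geq1/2$ contribute at most $12hn$. By \eqref{eq:energy}, at most $C\sqrt n\log n$ terms have $n^{-1/10}\leq l_i<1/2$, and each of them is at most $6n^{-1/10}$. Also by \eqref{eq:energy}, at most $C\sqrt n$ terms have $l_i<n^{-1/10}$. Hence $1-\rho(\bt,\bt')\leq Ch$. Since $n/k=o(\sqrt n)$, the claim follows from \eqref{eq:increments}.

For $h>0$, divide $\cT_q(\delta)$ into \emph{$h$-cells} according to the values of $z_i=\lfloor(t_i-i)/h\rfloor$, $0\leq i\leq n$. Since $t_0\leq n-\sum l_i\leq n\delta$, we have
\[
|z_0|+\sum_{i=1}^n|z_i-z_{i-1}|\leq n+2n\delta/h.
\]
By \eqref{eq:lattice}, there are at most $(C+C\delta/h)^{n+1}$ nonempty $h$-cells.

Let $\cS$ consist of one representative from each nonempty $\eta$-cell. If $\eta=1/q$, these cells are singletons. Otherwise, \eqref{eq:close} shows that the increments of $Y$ within a cell have variance at most $1$. In both cases,
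\[
\E\Big[\max_{\cT_q(\delta)}Y\Big]\leq\E\Big[\max_{\cS}Y\Big]+\sqrt{2\log|\cT_q|}\leq\E\Big[\max_{\cS}Y\Big]+Ck.
\]
Now split $\cS$ among the $\delta$-cells. By \eqref{eq:diam} and \eqref{eq:close}, the expected maximum on each part is at most $\sqrt{\log|\cS|\log(1+\delta\sqrt n)}$. There are at most $C^{n+1}$ parts, so by \eqref{eq:union} taking their union adds at most $C\sqrt{n\log n}$. Since $a\leq0$, the bound \eqref{eq:upper} follows from \eqref{eq:transfer}.
\end{proof}

For the lower bound we compare $Y$ with a branching random walk. This is a familiar approach to log-correlated fields; see \cite{BZ}. Here the tree has exponentially large degree, and it is built from a code.

\begin{lemma}\label{lem:lower}
Fix $\varepsilon>0$. There is a constant $C_\varepsilon$ such that for all large $n$ and all $q\geq n^{1/4+\varepsilon}$,
\[
\E[L(\cT_q)]\geq\frac12\sqrt{n\log n\,\log(n^{-1/4}/\eta)}-C_\varepsilon k.
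\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Let $h$ be the smallest multiple of $1/q$ that is at least $n^{-1/2}e^{2\sqrt{\log n}}$, and set
\[
\ell=\log(n^{-1/4}/h),\qquad J=\lceil\sqrt{\log n}\rceil,\qquad b=\lfloor e^{\ell/J}\rfloor.
\]
Then $\ell=\log(n^{-1/4}/\eta)-O(J)$. We also have $b\to\infty$, $\log b\leq\sqrt{\log n}$, and $\ell-J\leq J\log b\leq\ell$.

Let $\mathcal C$ be a maximal subset of $\{0,\dots,b-1\}^n$ whose points are at mutual $\ell^1$ distance at least $2n$. By maximality and \eqref{eq:lattice}, $|\mathcal C|\geq(b/6e)^n$. To each $\sigma=(\sigma_1,\dots,\sigma_J)\in\mathcal C^J$ we assign
\[
u=h\sum_{j=1}^Jb^{J-j}\sigma_j\in[0,n^{-1/4}]^n,\qquad t_0=0,\qquad t_i=i-u_i.
\]
This defines a set $\cS\subset\cT_q$ with $|\cS|\leq n^{n/4}\leq e^{k^2}$. On $\cS$ we have $|l_i-1|\leq n^{-1/4}$ and $\sum(l_i-1)=-u_n$. The inequality $\log(1+x)\geq x-x^2$, valid for $|x|\leq1/2$, now gives $a\geq-\sqrt n$ on $\cS$.

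Take two points of $\cS$ and put $w_i=|u_i-u_i'|$. One of $I_i,I_i'$ extends past the other on the right by $w_i$, so the $i$th diagonal term in \eqref{eq:overlap} is at most $1-w_i/2$. For each $i<n$, at most one of the terms $(i,i+1)$ and $(i+1,i)$ is nonzero, and it is at most $4w_i^2\leq w_i/4$. All other terms vanish. Therefore
\[
1-\rho(\bt,\bt')\geq\frac{\|u-u'\|_1}{4n}.
\]
Suppose that $\sigma$ and $\sigma'$ first differ at level $j$. That level contributes a vector of $\ell^1$ norm at least $2nhb^{J-j}$ to $u-u'$. The later levels contribute less than $hb^{J-j}$ in each coordinate. Hence $1-\rho(\bt,\bt')\geq hb^{J-j}/4$, and \eqref{eq:increments} gives
\[
\E[(Y_{\bt}-Y_{\bt'})^2]\geq\Lambda-(j-1)\log b,\qquad\Lambda:=\log\frac{nhb^{J-1}}{4k}=\frac14\log n-O(J).
\]
Our choice of $h$ ensures that $nh\geq4kb$, that is, $\Lambda\geq J\log b$. Thus
\[
\E[(Y_{\bt}-Y_{\bt'})^2]\geq(J-j+1)\frac{\Lambda}{J}.
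\]

The right-hand side equals $\E[(Z_\sigma-Z_{\sigma'})^2]$ for the branching random walk
\[
Z_\sigma=\sqrt{\frac{\Lambda}{2J}}\sum_{i=1}^J\gamma_{\sigma_1,\dots,\sigma_i},
\]
where the $\gamma$'s are independent standard normal variables. Apply the Sudakov--Fernique inequality, and then choose $\sigma_1,\dots,\sigma_J$ greedily. This gives
\[
\E\Big[\max_{\cS}Y\Big]\geq J\sqrt{\frac{\Lambda}{2J}}\Big(\sqrt{2\log|\mathcal C|}-C\Big)\geq\sqrt{n\Lambda(\ell-CJ)}-C\log n.
\]
Since $\log(n^{-1/4}/\eta)\geq\min\{\varepsilon,1/4\}\log n$, the $O(J)$ terms change the square root by at most $C_\varepsilon k$. The lemma follows from \eqref{eq:transfer}.
\end{proof}

\begin{lemma}\label{lem:rounding}
With probability tending to $1$, the following holds for every tuple $\bt$ whose simplex has volume $M_1$. Rounding its entries down to multiples of $n^{-7}$ produces a tuple $\bt'\in\cT_{n^7}$ whose simplex has volume at least $M_1/2$.
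\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rounding}]
With probability tending to $1$, two events occur. First, by Theorem \ref{thm:inradius} with $N=6n$, the hull of $\B$ contains a ball of radius $1/40$. Second, by the reflection principle and a union bound, no coordinate of $\B$ moves by more than $n^{-3}$ within a grid interval. In that case $\|\B_{t_j}-\B_{t_j'}\|\leq n^{-5/2}$ for all $j$.

Let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinates for the vertices $\B_{t_0},\dots,\B_{t_n}$. Replacing the $i$th vertex by $x$ multiplies the volume by $|\lambda_i(x)|$. Maximality thus forces $|\lambda_i|\leq1$ on the hull, and so $\|\nabla\lambda_i\|\leq40$. Rounding multiplies the volume by $|\det(\lambda_i(\B_{t_j'}))_{i,j}|$. This matrix differs from the identity by at most $40(n+1)n^{-5/2}$ in operator norm, so its determinant is $1+O(n^{-1/2})$. In particular, the rounded times are distinct.
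\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simplex}]
The variance bound is Proposition \ref{prop:concentration}. For $q\leq n^7$, Lemma \ref{lem:upper} and the variance bound in \eqref{eq:transfer} give
\begin{equation}\label{eq:total}
\E[L(\cT_q)]\leq\sqrt{(n+1)\log(C+C\delta_0/\eta)\log(1+\delta_0\sqrt n)}+Ck.
\end{equation}
Take $q=n^7$, so that $\eta=n^{-1/2}$. Both logarithms in \eqref{eq:total} are then $\frac14\log n+O(\log\log n)$. Combined with Lemma \ref{lem:lower}, this shows that
\[
\E[L(\cT_q)]=\frac14\sqrt n\log n+O(k).
\]
By Lemma \ref{lem:rounding}, $L(\cT_q)$ and $\log(M_1/v_n)$ differ by at most $\log2$ with probability tending to $1$. Both have variance $O(n)$, so by Chebyshev's inequality their means differ by $O(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inverse}]
By \eqref{eq:scaling}, Jensen's inequality, and Proposition \ref{prop:concentration} with $\lambda=-2/n$,
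\[
\E\left[\Theta_1^M\right]=\exp\Big(-\frac2n\E[\log M_1]+O(1/n)\Big).
\]
The expansion now follows from Theorem \ref{thm:simplex}.

For the second statement, we may assume that $\E[T_n]<\infty$. Let $h_j$ be the distance from $\W_{T_j}$ to the affine hull of $\W_{T_0},\dots,\W_{T_{j-1}}$. The volume condition says that $h_1\cdots h_n\geq n!$. After time $T_{j-1}$, the displacement of $\W$ orthogonal to this affine hull is a Brownian motion of dimension $n-j+1$. Wald's identity gives $\E[h_j^2]=(n-j+1)\E[T_j-T_{j-1}]$. By the inequality of arithmetic and geometric means,
\[
\E[T_n]\geq\E\bigg[\sum_{j=1}^n\frac{h_j^2}{n-j+1}\bigg]\geq n\left(\frac{(n!)^2}{n!}\right)^{1/n}=n\sqrt[n]{n!}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vertices}]
We may assume that $\varepsilon<1/4$. Take $q=n^7$ and $\delta=2n^{-1/4-\varepsilon}$. By Lemma \ref{lem:upper} and \eqref{eq:transfer}, with probability tending to $1$,
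\[
L\big(\cT_q^-\cup\cT_q(\delta)\big)\leq\Big(\frac14-\frac\varepsilon2\Big)\sqrt n\log n.
\]
By Theorem \ref{thm:simplex} and Lemma \ref{lem:rounding}, with probability tending to $1$ the rounding $\bt'$ of every optimal $\bt$ has a larger value of $a+X$ than this. On these events, $\delta<d(\bt')\leq\delta_0$. It remains to note that $|d(\bt)-d(\bt')|\leq n^{-7}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:walk}]
Since $\Var L(\cT_q)\leq Cn$, it suffices to find the limit of $\E[L(\cT_q)]/(\sqrt n\log n)$. The upper bound follows from \eqref{eq:total} when $q\leq n^7$, and from $M^{(q)}\leq M_1$ when $q>n^7$. For $s>1/4$, the lower bound is Lemma \ref{lem:lower}. For $s\leq1/4$, apply \eqref{eq:transfer} to the single tuple $(0,1,\dots,n)$ to get $\E[L(\cT_q)]\geq-Ck$.
\end{proof}

\subsection{Maxima of Gaussian determinants}\label{sec:determinants}

We reveal the rows of $G$ in the order $g_n,\dots,g_1$, and let $\mathcal G_m=\sigma(g_j:j>m)$. Let $Q_{F,m}$ be the orthogonal projection onto $F\cap\{g_{m+1},\dots,g_n\}^\perp$. It is $\mathcal G_m$-measurable and almost surely has rank $m$. The classical base times height formula gives
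\begin{equation}\label{eq:rows}
X_F=\sum_{m=1}^nX_{F,m},\qquad X_{F,m}:=\frac12\log\frac{\|Q_{F,m}g_m\|^2}{m}.
\end{equation}
Given $\mathcal G_m$, the variable $\|Q_{F,m}g_m\|^2$ has the $\chi^2_m$ distribution.

The correlation between the $m$th terms for two subspaces is governed by
\[
\rho_m(E,F):=\frac1m\tr(Q_{E,m}Q_{F,m}).
\]
Lemmas \ref{lem:step} and \ref{lem:flow} show that for $m\geq k$ these overlaps follow a logistic curve, for all pairs at once. Lemma \ref{lem:replace} then lets us replace the terms of \eqref{eq:rows} with $m>k$ by Gaussian vectors, one at a time. The last $k$ terms are estimated directly.

\begin{lemma}\label{lem:step}
Let $Q,Q'$ be orthogonal projections of rank $m$. Put $\rho=\tr(QQ')/m$ and $v=m\rho(1-\rho)$. For a standard Gaussian vector $g$, let $e=Qg/\|Qg\|$, $e'=Q'g/\|Q'g\|$, and
\[
\zeta=\|Q'e\|^2+\|Qe'\|^2-\langle e,e'\rangle^2-2\rho+\rho^2.
\]
Then
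\[
\log\E[e^{\lambda\zeta}]\leq\frac{C|\lambda|}{m}+\frac{C\lambda^2(v+1)}{m^2}\quad\text{for }|\lambda|\leq cm.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Write $p=\|Qg\|$, $p'=\|Q'g\|$, and $w=\langle e,e'\rangle-\rho$. Consider the symmetric matrices $A_1=QQ'Q-\rho Q$, $A_2=Q'QQ'-\rho Q'$, and
\[
A_3=\frac{QQ'+Q'Q}{2}-\frac\rho2(Q+Q')=\frac{1-\rho}{2}(Q+Q')-\frac12(Q-Q')^2.
\]
They have trace zero and operator norm at most $2$, and
\begin{gather}
p^2(\|Q'e\|^2-\rho)=\langle A_1g,g\rangle,\qquad p'^2(\|Qe'\|^2-\rho)=\langle A_2g,g\rangle,\notag\\
pp'w=\langle A_3g,g\rangle+\frac\rho2(p-p')^2.\label{eq:w}
\end{gather}
On the range of $Q$, the eigenvalues of $QQ'Q$ lie in $[0,1]$ and have average $\rho$. Hence $\|A_1\|_{\HS}^2\leq v$, and likewise $\|A_2\|_{\HS}^2\leq v$. The first expression for $A_3$ gives $\|A_3\|_{\HS}\leq2\sqrt{m\rho}$. The second gives $\|A_3\|_{\HS}\leq2\sqrt{m(1-\rho)}$, because $\|Q-Q'\|_{\op}\leq1$ and $\|Q-Q'\|^2_{\HS}=2m(1-\rho)$. Thus $\|A_3\|_{\HS}^2\leq8v$.

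Let $1\leq x\leq m/100$, and apply \eqref{eq:tail} to $Q,Q',A_1,A_2,A_3$. Outside an event of probability $10e^{-x}$, we have $p^2,p'^2\geq m/2$ and $(p-p')^2\leq Cx$, and therefore
\[
|w|+|\zeta|\leq\frac{C(\sqrt{vx}+x)}{m}.
\]
For $x>m/100$ this inequality always holds, since its left-hand side is bounded. It follows that the $L^j$ norms of $w$ and $\zeta$ are at most $C(\sqrt{vj}+j)/m$ for all $j\geq1$. These moment bounds imply
\[
\log\E[e^{\lambda(\zeta-\E\zeta)}]\leq C\lambda^2(v+1)/m^2\quad\text{for }|\lambda|\leq cm;
\]
see \cite[Theorem 2.3]{BLM}. They also give $\E[w^2]\leq C/m$.

It remains to show that $|\E\zeta|\leq C/m$. The vectors $e,e'$ are uniform on the unit spheres of the two ranges, so $\E\|Q'e\|^2=\E\|Qe'\|^2=\rho$. Hence $\E\zeta=-2\rho\,\E w-\E[w^2]$. By \eqref{eq:w},
\[
m\,\E w=\E[(m-pp')w]+\frac\rho2\E[(p-p')^2].
\]
Since $pp'$ lies between $p^2$ and $p'^2$, we have $\E[(m-pp')^2]\leq4m$. So the first term is $O(1)$ by the Cauchy--Schwarz inequality. The second is $O(1)$ because $\E[(p-p')^2]\leq4\Var p\leq4$.
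\end{proof}

For $E,F\in\cF$ with $\rho=\rho(E,F)$, define
\[
\bar\rho_x=\bar\rho_x(E,F):=\frac{x\rho}{n-(n-x)\rho},\qquad0<x\leq n.
\]

\begin{lemma}\label{lem:flow}
Under the assumptions of Theorem \ref{thm:comparison}, for $k\leq m\leq n$,
\[
\E\Big[\max_{E,F\in\cF}|\rho_m(E,F)-\bar\rho_m(E,F)|\Big]\leq\frac{Ck}{m}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
Fix $E,F$. We have $Q_{F,m-1}=Q_{F,m}-ee^\top$, where $e$ is the unit vector in the direction of $Q_{F,m}g_m$, and similarly for $E$. Expanding the trace gives
\[
(m-1)\rho_{m-1}=m\rho_m-2\rho_m+\rho_m^2-\zeta_m,
\]
where, conditionally on $\mathcal G_m$, the variable $\zeta_m$ is as in Lemma \ref{lem:step}.

The function $x\mapsto\bar\rho_x$ is concave, takes values in $[0,1]$, and solves $x\bar\rho_x'=\bar\rho_x(1-\bar\rho_x)$. So $x\bar\rho_x$ has derivative $2\bar\rho_x-\bar\rho_x^2$, and its second derivative lies in $[0,1/x]$. The errors $D_m:=m(\rho_m-\bar\rho_m)$ therefore satisfy $D_n=0$ and
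\[
D_{m-1}=\Big(1-\frac{2-\rho_m-\bar\rho_m}{m}\Big)D_m-\zeta_m+O(1/m),\qquad m\geq2.
\]
The $O(1/m)$ term is deterministic, and the factor multiplying $D_m$ lies in $[0,1]$. Put $\bar v_m=m\bar\rho_m(1-\bar\rho_m)$. Then $m\rho_m(1-\rho_m)\leq\bar v_m+|D_m|$, and by concavity,
\begin{equation}\label{eq:sumv}
\sum_{m=1}^n\frac{\bar v_m}{m^2}=\sum_{m=1}^n\bar\rho_m'\leq1.
\end{equation}
Lemma \ref{lem:step} now gives an absolute constant $C_1$ such that, for $0<\lambda\leq cm$,
\[
\E[\cosh(\lambda D_{m-1})\mid\mathcal G_m]\leq\cosh(\lambda D_m)\exp\Big(\frac{C_1\lambda}{m}+\frac{C_1\lambda^2(\bar v_m+1+|D_m|)}{m^2}\Big).
\]

To absorb $|D_m|$, we use the inequality
\[
\cosh(\lambda x)e^{\mu|x|}\leq e^{\mu/\lambda}\cosh\big((\lambda+2\mu)x\big),\qquad\lambda,\mu>0.
\]
It is clear when $\lambda|x|\leq1$, and otherwise it follows from $\tanh1>1/2$. Taking $\mu=C_1\lambda^2/m^2$ yields
\begin{equation}\label{eq:recursion}
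\E[\cosh(\lambda D_{m-1})]\leq e^{2C_1\lambda/m+C_1\lambda^2(\bar v_m+1)/m^2}\,
\E\Big[\cosh\Big(\Big(\lambda+\frac{2C_1\lambda^2}{m^2}\Big)D_m\Big)\Big].
\end{equation}

Fix $m_0\in[k,n]$ and $c_1=\min\{c/2,1/(8C_1)\}$. Set $\lambda_{m_0}=c_1k$ and $\lambda_m=\lambda_{m-1}+2C_1\lambda_{m-1}^2/m^2$ for $m>m_0$. Since $\sum_{m>k}m^{-2}\leq1/k$, induction shows that $\lambda_m\leq2c_1k\leq ck$ throughout. We may thus apply \eqref{eq:recursion} with $\lambda=\lambda_{m-1}$ for $m=m_0+1,\dots,n$. Using \eqref{eq:sumv} and $\log n\leq k$, we obtain
\[
\E[\cosh(c_1kD_{m_0})]\leq e^{Ck\log n+Ck^2}\leq e^{Ck^2}.
\]
There are at most $e^{2k^2}$ pairs $E,F$. Summing over them and applying Jensen's inequality gives $\E[\max_{E,F}|D_{m_0}|]\leq Ck$.
\end{proof}

The next lemma uses Gaussian interpolation of a smooth maximum, as in Chatterjee \cite{Chatterjee}, in the form developed for non-Gaussian functionals by Nourdin, Peccati, and Viens \cite{NPV}. Bounding the interpolation error by its maximum over all pairs would be too costly for a single row. We average it against the Gibbs weights instead, which makes the estimate independent of $|\cF|$.

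\begin{lemma}\label{lem:replace}
Let $(Q_F)_{F\in\cF}$ be orthogonal projections of rank $m$, let $g$ be a standard Gaussian vector, and put $x_F=\frac12\log(\|Q_Fg\|^2/m)$. For $0<\beta\leq m/8$ and real numbers $b_F$, define
\[
\Phi(u)=\frac1\beta\log\sum_{F\in\cF}e^{\beta(b_F+u_F)},\qquad u\in\R^{\cF}.
\]
Then every centered Gaussian vector $y\in\R^{\cF}$ satisfies
\[
|\E\Phi(x)-\E\Phi(y)|\leq\frac Cm+\frac{C\beta^2}{m^2}+\beta\max_{E,F}\Big|\E[y_Ey_F]-\frac{\tr(Q_EQ_F)}{2m^2}\Big|.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:replace}]
Put
\[
\xi_F=\frac{\|Q_Fg\|^2-m}{2m},\qquad\Gamma_{EF}=\frac{\langle Q_Eg,Q_Fg\rangle}{2m^2}.
\]
Let $z$ be a centered Gaussian vector, independent of $g$, with covariance $\E\Gamma_{EF}=\tr(Q_EQ_F)/(2m^2)$. We compare $x$ with $\xi$, then $\xi$ with $z$, and finally $z$ with $y$.

The derivatives $p_F=\partial_F\Phi$ form a probability vector. For any matrix $K$,
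\begin{equation}\label{eq:hessian}
\sum_{E,F}K_{EF}\,\partial_E\partial_F\Phi=\beta\sum_{E,F}p_Ep_F(K_{EE}-K_{EF}).
\end{equation}
Let $u=\sqrt\theta\,\xi+\sqrt{1-\theta}\,z$ with $\theta\in[0,1]$. We first show that for integrable random variables $U_{EF}$ and $\lambda>0$,
\begin{equation}\label{eq:gibbs}
\E\Big[\sum_{E,F}p_E(u)p_F(u)U_{EF}\Big]\leq\frac1\lambda\Big(\frac12\max_{E,F}\log\E[e^{2\lambda U_{EF}}]+\frac{C\beta^2}{m}\Big).
\end{equation}
Write $p_F(u)=\pi_Fe^{\beta u_F}/Z$, where $\pi_F=p_F(0)$ and $Z=\sum\pi_Fe^{\beta u_F}$. Since $u$ is centered, Jensen's inequality gives $\E[\log Z]\geq0$. By two more applications of Jensen's inequality, $\lambda$ times the left-hand side of \eqref{eq:gibbs} is at most
\[
\E\Big[\log\sum_{E,F}\pi_E\pi_Fe^{\lambda U_{EF}+\beta u_E+\beta u_F}\Big]-2\E[\log Z]
\leq\max_{E,F}\log\E\big[e^{\lambda U_{EF}+\beta u_E+\beta u_F}\big].
\]
By \eqref{eq:mgf}, $\log\E[e^{4\beta u_F}]\leq C\beta^2/m$. So \eqref{eq:gibbs} follows from H\"older's inequality with exponents $2,4,4$.

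\medskip
\noindent\textbf{From $x$ to $\xi$.} With $S=\|Q_Fg\|^2/m$, we have $R_F:=\xi_F-x_F=\frac12(S-1-\log S)\geq0$. Chernoff's bounds for the two tails of $\chi_m^2$ say that $\Pp(mR_F>s)\leq2e^{-s}$. Hence $\E[e^{mR_F/2}]\leq3$. Since $\Phi$ is increasing and convex,
\[
0\leq\Phi(\xi)-\Phi(x)\leq\sum_Fp_F(\xi)R_F.
\]
Apply \eqref{eq:gibbs} with $\theta=1$, $U_{EF}=R_F$, and $\lambda=m/4$. The expectation of the right-hand side is then at most $C/m+C\beta^2/m^2$.

\medskip
\noindent\textbf{From $\xi$ to $z$.} For smooth $f$ that is bounded and has bounded gradient, integration by parts in $g$ gives $\E[\xi_Ef(\xi)]=\sum_F\E[\Gamma_{EF}\,\partial_Ff(\xi)]$. The same identity holds for $z$ with $\E\Gamma$ in place of $\Gamma$. With $K=\Gamma-\E\Gamma$, it follows from \eqref{eq:hessian} that
\[
\frac{d}{d\theta}\E\Phi(u)=\frac\beta2\,\E\Big[\sum_{E,F}p_E(u)p_F(u)(K_{EE}-K_{EF})\Big].
\]
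Take $U_{EF}=\pm(K_{EE}-K_{EF})$ and $\lambda=\beta m$. Then $2\lambda U_{EF}$ is a centered quadratic form in $g$. Its matrix has operator norm at most $2\beta/m\leq1/4$ and squared Hilbert--Schmidt norm at most $4\beta^2/m$. By \eqref{eq:mgf} and \eqref{eq:gibbs}, the derivative is at most $C\beta^2/m^2$ in absolute value. Hence $|\E\Phi(\xi)-\E\Phi(z)|\leq C\beta^2/m^2$.

\medskip
\noindent\textbf{From $z$ to $y$.} Use the same interpolation with $z$ and $y$ independent. Now $K$ is the deterministic difference of their covariance matrices, and \eqref{eq:hessian} bounds the derivative by $\beta\max|K_{EF}|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comparison}]
For $k<m\leq n$, consider the kernel
\[
K_m(E,F):=-\frac12\log\Big(1-\frac{\bar\rho_m}{m}\Big)=\frac12\log\frac{n-(n-m)\rho}{n-(n-m+1)\rho},\qquad\rho=\rho(E,F).
\]
The kernel $\rho$ is positive semidefinite. The first expression shows that $K_m$ is a power series in $\rho$ with nonnegative coefficients, so it too is positive semidefinite by Schur's product theorem. Let $y_{k+1},\dots,y_n$ be centered Gaussian vectors with these covariances, independent of each other and of $G$. By the second expression, the covariances telescope to \eqref{eq:covariance}. Thus $Y$ exists, and we may take $Y=\sum_{m>k}y_m$. Note also that $|K_m-\bar\rho_m/(2m)|\leq1/m^2$.

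Define $\Phi$ as in Lemma \ref{lem:replace} with $b_F=a_F$ and $\beta=k/8$. Then
\begin{equation}\label{eq:softmax}
0\leq\Phi(u)-\max_F(a_F+u_F)\leq\frac{\log|\cF|}{\beta}\leq8k.
\end{equation}
For $k\leq m\leq n$, let $S_m\in\R^{\cF}$ have coordinates
\[
S_{m,F}=\sum_{j>m}X_{F,j}+\sum_{k<j\leq m}y_{j,F},
\]
so that $S_n=Y$. For $m>k$, the vectors $S_{m-1}$ and $S_m$ differ only in the $m$th term. Condition on $\mathcal G_m$ and on $y_j$ for $j<m$, and absorb the common terms into the numbers $b_F$. Lemmas \ref{lem:replace} and \ref{lem:flow} give
\[
|\E\Phi(S_{m-1})-\E\Phi(S_m)|\leq\frac Cm+\frac{Ck^2}{m^2}+\frac{\beta}{2m}\E\Big[\max_{E,F}|\rho_m-\bar\rho_m|\Big]\leq\frac Cm+\frac{Ck^2}{m^2}.
\]
The sum of these errors over $k<m\leq n$ is at most $C(\log n+k)\leq Ck$. By \eqref{eq:softmax},
\begin{equation}\label{eq:bulk}
\Big|\E\Big[\max_F(a_F+S_{k,F})\Big]-\E\Big[\max_F(a_F+Y_F)\Big]\Big|\leq Ck.
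\end{equation}

It remains to restore the terms $N_F:=\sum_{m\leq k}X_{F,m}=X_F-S_{k,F}$. Since $\E[\log(\chi_m^2/m)]\geq-2/m$, we have $\E[N_F\mid\mathcal G_k]\geq-k$. Evaluating $a+X$ at a $\mathcal G_k$-measurable maximizer of $a+S_k$ therefore gives
\[
\E[\max(a+X)]\geq\E[\max(a+S_k)]-k.
\]
In the other direction, the moments of the $\chi^2$ distribution give
\[
\E[e^{2kN_F}]=\prod_{m=1}^k\E\big[(\chi_m^2/m)^k\big]\leq\prod_{m=1}^k\Big(1+\frac{2k}{m}\Big)^k=\binom{3k}{k}^k\leq8^{k^2}.
\]
Hence $\E[\max_FN_F]\leq(k^2+k^2\log8)/(2k)\leq2k$, and so
\[
\E[\max(a+X)]\leq\E[\max(a+S_k)]+2k.
\]
Together with \eqref{eq:bulk}, these two inequalities prove the theorem.
\end{proof}

\subsection{Inradius and its inverse process}\label{sec:inradius}

\begin{proof}[Proof of Theorem \ref{thm:inradius}]
For the upper bound on $\E[r_1]$, we compare volumes, as was done in the plane in \cite{CPS}. We have $\pi^{n/2}r_1^n/\Gamma(1+n/2)\leq V_1$. By Jensen's inequality, \eqref{eq:Eldan}, and $\Gamma(1+x)\geq(x/e)^x$,
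\[
\E[r_1]\leq\frac{1}{\sqrt2\,\Gamma(1+n/2)^{1/n}}\leq\sqrt{\frac en}.
\]
Then \eqref{eq:scaling} and Jensen's inequality give $\E[\Theta_1^r]\geq n/e$.

For the remaining bounds, we place a zonotope inside $\cH_1$. For $1\leq j\leq N$, write
\[
\boldsymbol c_j=\frac{\W_{(j-1)/N}+\W_{j/N}}{2},\qquad\W_{(2j-1)/(2N)}=\boldsymbol c_j+\frac{\boldsymbol\gamma_j}{2\sqrt N}.
\]
The $\boldsymbol\gamma_j$ are independent standard Gaussian vectors in $\R^n$. The segment joining the two points above lies in $\cH_1$. By convexity, so does the Minkowski average of these $N$ segments. About its center, this average has support function $\boldsymbol\theta\mapsto\sum_j|\langle\boldsymbol\gamma_j,\boldsymbol\theta\rangle|/(4N^{3/2})$. Hence
\[
r_1\geq\frac{U_N}{4N^{3/2}},\qquad U_N:=\min_{\|\boldsymbol\theta\|=1}\sum_{j=1}^N|\langle\boldsymbol\gamma_j,\boldsymbol\theta\rangle|.
\]

Gordon's inequality \cite{Gordon} states that if $A$ is an $N\times n$ standard Gaussian matrix and $f$ is an $L$-Lipschitz norm on $\R^N$, then $\E[\min_{\|\boldsymbol\theta\|=1}f(A\boldsymbol\theta)]\geq\E[f(g)]-L\sqrt n$, where $g$ is standard Gaussian in $\R^N$. For the $\ell^1$ norm and $N\geq6n$, it gives
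\[
\E[U_N]\geq\sqrt{2/\pi}\,N-\sqrt{Nn}\geq0.38N.
\]
Taking $N=6n$ yields $\E[r_1]\geq0.38/(4\sqrt{6n})\geq1/(26\sqrt n)$.

Finally, $U_N$ is a $\sqrt N$-Lipschitz function of $(\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_N)$. Gaussian concentration therefore gives, for every $N\geq6n$,
\[
\Pp\big(r_1^{-2}\geq256N\big)\leq\Pp(U_N\leq N/4)\leq e^{-N/128}.
\]
This is the stated tail bound. Summing it and using \eqref{eq:scaling}, we conclude that
\[
\E\left[\Theta_1^r\right]=\E[r_1^{-2}]\leq256\Big(6n+\sum_{N\geq6n}e^{-N/128}\Big)\leq Cn.\qedhere
\]
\end{proof}

\end{document}
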